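\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\lw}{\underline{w}}
\newcommand{\uw}{\overline{w}}

\title{Implementable outcomes in Stackelberg stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Stackelberg stopping game, the leader commits to a path-dependent stopping rule and the follower responds optimally. We determine which discounted laws of the stopped state, and of who stops, the leader can bring about when public randomization is available and she may select among best responses. For a discounted Markov chain on a Polish space with arbitrary bounded Borel payoffs, these outcomes are characterized by a balance equation, a support condition and a family of linear inequalities. The inequalities involve one auxiliary measure and only the follower's values under pure Markov rules. The leader's time-inconsistent problem thereby becomes a static linear program.

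We prove a continuous-time counterpart for Feller processes with discounted bounded continuous payoffs, provided that the follower strictly prefers the leader's stop to his own, or does not stop in the outcome considered. For absorbed Brownian motion, when his payoff from her stop is concave and dominates his own stopping payoff, with equality at the boundary, one explicit inequality per tangent line suffices. In that case a two-stage Az\'ema--Yor rule produces every implementable outcome in which he does not stop.
\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game is a contest of timing: two players each select a stopping time, and the earlier one settles the payoffs. The zero-sum theory goes back to \cite{Dynkin}; see \cite{TV,EP} for randomized and Markovian versions, and \cite{HZ,CLN,DGM} for Nash equilibria of nonzero-sum games. Zhang and Zhou \cite{ZZ} recently made the choice sequential. In their Stackelberg stopping game, the leader (she) binds herself to a randomized rule that may depend on the whole past of a Markov state. The follower (he) then solves the stopping problem that this rule leaves him. A sponsor who announces when she will terminate a project is one such leader, and the issuer of a callable contract is another.

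Problems of this kind are time inconsistent \cite{Kydland}. A standard remedy adds the follower's promised utility to the state \cite{SS}. In this way \cite{ZZ} obtains a Bellman equation for the precommitment value in discrete time, assuming a bounded transition density. Another remedy adds a Lagrange multiplier to the state \cite{MM,MZ}. Zhang, Cheng and Conitzer \cite{ZCC} compute optimal plans against an agent who may quit, and McClellan \cite{McC} finds optimal history-dependent approval thresholds in a diffusion model. Each of these works optimizes a given criterion.

A more basic question is what the leader can achieve at all. Without a follower, the answer is Rost's theorem \cite{Rost}, which describes the laws obtainable by stopping a Markov process. With a follower there is a participation constraint after every history. Passing to the Markov rule with the same outcome generally violates these constraints, because the leader has to favor the histories along which the follower was tempted to leave. It is therefore unclear how to recognize an implementable outcome from the outcome alone.

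In this paper, we give such a criterion, allowing public randomization and letting the leader select among best responses. We begin in discrete time, with a Markov chain on a Polish space, discounting and bounded Borel payoffs. Neither a density nor an ordering of the payoffs is assumed. Theorem~\ref{thm:main} shows that the constraints on path space amount to linear inequalities on the state space, one for each pure Markov rule. It contains both Rost's criterion for discounted chains and Border's theorem on reduced-form auctions \cite{Border} with finitely many types. It also expresses the leader's value as a linear program, including under the earliest-stopping convention of \cite{ZZ} (Corollary~\ref{cor:value}).

We then turn to continuous time. Theorem~\ref{thm:feller} gives the criterion for Feller processes with discounted bounded continuous payoffs. It covers all outcomes if the follower strictly prefers the leader's stop to his own, and otherwise the outcomes in which he does not stop. For absorbed Brownian motion, under the concavity and ordering conditions of Assumption~\ref{asp:bm}, the criterion becomes explicit (Theorem~\ref{thm:bm}). Moreover, a pure drawdown rule of Az\'ema--Yor type \cite{AY} then produces every implementable outcome in which the follower waits.

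To our knowledge, no Rost-type theorem with participation constraints was available for general Markov processes. Two earlier results are close. Koh, Sanguanmoo and Zhong \cite{KSZ} describe the feasible outcomes when the principal designs the agent's information. There she can pool all continuing histories, which leaves one constraint per date; our state is exogenous and public, so she cannot. Stolyarov and Zatitskiy \cite{SZ} relate the terminal laws of planar martingales that avoid a convex set to monotone rearrangements. When the follower does not stop, our Brownian criterion is a linear form of their description, and the planar geometry in its proof is theirs. We also borrow nondecreasing multipliers from \cite{MM}, compactness of randomized stopping times from \cite{BC,TV}, and the idea of set-indexed inequalities from \cite{Border,BNM}. The main new step is Lemma~\ref{lem:key}, which decomposes an arbitrary dual bound into inequalities attached to pure Markov rules.

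Section~\ref{sec:discrete} treats discrete time and Section~\ref{sec:continuous} continuous time, ending with an application. The proofs are in Section~\ref{sec:proof}.

\section{The Discrete-Time Stackelberg Stopping Game}\label{sec:discrete}

\subsection{Commitments and Outcomes}
Let $X$ be a Markov chain on a Polish space $\X$, with Borel kernel $\Pi$ and $X_0=x_0$. Player $i$ discounts by $\delta_i\in(0,1)$ and receives $f_i$, $g_i$ or $h_i$ according as that player, the opponent, or both stop first. These functions are bounded and Borel. Player 1 is the leader. As in \cite{ZZ}, the follower sees her current action before he moves. Her stop is thus worth
\[
G:=g_2\vee h_2\ \text{ to him,}\qquad V_S:=h_1\one_{\{h_2\ge g_2\}}+f_1\one_{\{h_2<g_2\}}\ \text{ to her.}
\]
We abbreviate $f:=f_2$, $\delta:=\delta_2$, $P:=\delta\Pi$ and $Tw:=f\vee Pw$. Discounted payoffs at time $\infty$ are zero.

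\begin{definition}
A \emph{commitment} is a stopping time $\tau$ of a filtration $(\cG_t)$ with respect to which $X$ is Markov. A \emph{best response} is a stopping time $\rho$ of this filtration that maximizes
\[
\E\big[\delta^\tau G(X_\tau)\one_{\{\tau\le\rho\}}+\delta^\rho f(X_\rho)\one_{\{\rho<\tau\}}\big].
\]
A \emph{plan} is a stopping time $\sigma$ together with an event $L\in\cG_\sigma$, on which the leader is the one who stops. Its \emph{outcome} is the triple of measures
\[
\alpha=\E\big[\delta^\sigma\one_{L\cap\{X_\sigma\in\cdot\}}\big],\qquad
\beta=\E\big[\delta^\sigma\one_{L^c\cap\{X_\sigma\in\cdot\}}\big],\qquad
\nu=\E\sum_{t<\sigma}\delta^t\one_{\{X_t\in\cdot\}}.
\]
A triple is \emph{implementable} if it is the outcome of $(\tau\wedge\rho,\{\tau\le\rho\})$ for some commitment $\tau$ and some best response $\rho$.
\end{definition}

\begin{remark}\label{rmk:model}
The filtration carries the public randomization. Our construction uses only independent uniform variables, one per date, so the model is that of \cite{ZZ} with a public coin added to the state. For the chain $(t,X_t)$, an outcome determines the joint law of when, where and by whom the game is stopped. The results therefore apply to any criterion of the leader that depends on this law.
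\end{remark}

\subsection{The Follower's Problem}
For a plan, let $Z:=G(X_\sigma)\one_L+f(X_\sigma)\one_{L^c}$ and $W_t:=\E[\delta^{\sigma-t}Z\mid\cG_t]$ on $\{t\le\sigma\}$. We call the plan \emph{acceptable} if
\[
W_t\ge f(X_t)\quad\text{a.s. on }\{t<\sigma\},\quad\text{for all }t.
\]
The follower's lowest and highest continuation values (cf.~\cite{ZZ}) are the unique bounded solutions of the contraction equations
\[
\lw=T(G\wedge\lw),\qquad \uw=T(G\vee\uw).
\]
Put $F:=\{\lw=f\}$. This is the set where the leader can induce him to stop.

\begin{lemma}\label{lem:plan}
A triple $(\alpha,\beta,\nu)$ is implementable if and only if $\beta(F^c)=0$ and it is the outcome of an acceptable plan. A plan generated by a best response satisfies $\lw(X_t)\le W_t\le\uw(X_t)$ on $\{t<\sigma\}$.
\end{lemma}

\subsection{Implementable Outcomes}
For disjoint Borel sets $S,R\subset\X$, let $w^{S,R}$ be the unique bounded solution of
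\begin{equation}\label{eq:test}
w=G\ \text{ on }S,\qquad w=f\ \text{ on }R,\qquad w=Tw\ \text{ elsewhere}.
\end{equation}
This is the follower's value when the leader stops on $S$ and he is obliged to stop on $R$.

\begin{theorem}\label{thm:main}
A triple $(\alpha,\beta,\nu)$ of finite measures is implementable if and only if
\begin{enumerate}
\item[(i)] $\alpha+\beta+\nu=\epsilon_{x_0}+\nu P$, where $\epsilon_{x_0}$ is the unit mass at $x_0$;
\item[(ii)] $\beta(F^c)=0$;
\item[(iii)] there is a measure $\nu_0$ with $0\le\nu_0\le\nu$ such that, for all disjoint Borel $S,R$ and $w=w^{S,R}$,
\begin{equation}\label{eq:main}
w(x_0)\le\int(w\vee G)\,d\alpha+\int(w\vee f)\,d\beta+\int_S(G-Tw)\,d\nu_0.
\end{equation}
\end{enumerate}
If $G(x)\notin(\lw(x),\uw(x))$ for every $x$, one may take $\nu_0=\one_{\{G\ge\uw\}}\nu$. If $\beta=0$, the leader's randomization can be kept private.
\end{theorem}

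\begin{remark}
Condition (i) is Rost's criterion. The measure $\nu_0$ records the times at which the follower would welcome the leader's stop. Suppose he always would, that is, $G\ge TG$. Then $\nu_0=\nu$, and (i) turns \eqref{eq:main} into
\begin{equation}\label{eq:supply}
\int(f-Pw)^+\,d\nu\le\int(G-w)\,d\alpha+\int_R(Pw-f)^+\,d\nu.
\end{equation}
The left side is the utility, in excess of the benchmark $w$, needed to keep him in the game. The right side is the excess that the outcome supplies.
\end{remark}

\begin{remark}
To recover Border's theorem, consider $n$ bidders with a random profile $\theta$ of finitely many types, and functions $Q_i$ with values in $[0,1]$. Let the chain move from $x_0$ to $(i,\theta_i)$ with $i$ uniform, then to $\theta$, and then to a cemetery with zero payoffs. Set $G=1$ off the cemetery, $f(i,\theta_i)=\delta Q_i(\theta_i)$, and $f=0$ elsewhere. Consider the outcome in which the follower waits and the leader stops only at time 2, with probability $1/n$ given $\theta$. It is implementable exactly when some allocation rule gives each type $\theta_i$ a winning probability of at least $Q_i(\theta_i)$. The inequalities \eqref{eq:supply} reduce to
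\[
\sum_i\E\big(Q_i(\theta_i)-\bP(\theta\in S\mid\theta_i)\big)^+\le\bP(\theta\notin S).
\]
Write the $i$-th term as a maximum over sets $B_i$ of types and optimize in $S$. The result is Border's condition $\sum_i\E[Q_i(\theta_i);\theta_i\in B_i]\le\bP(\theta_i\in B_i\text{ for some }i)$. A Markov rule implements this outcome only if $Q_i\le1/n$, so path dependence is essential.
\end{remark}

\subsection{The Leader's Problem}

\begin{corollary}\label{cor:value}
Let $\delta_1=\delta_2$. If the leader selects among best responses, she has an optimal commitment, and her value is
\begin{equation}\label{eq:lp}
\max\Big\{\int V_S\,d\alpha+\int g_1\,d\beta:\ (\alpha,\beta,\nu)\text{ satisfies {\rm(i)--(iii)}}\Big\}.
\end{equation}
If the follower uses his earliest best response, the supremum of her payoff is given by \eqref{eq:lp} with the additional constraint $\nu(\{\uw=f\})=0$. For $\delta_1\ne\delta_2$, both statements hold for the chain $(t,X_t)$, with the two integrands multiplied by $(\delta_1/\delta_2)^t$.
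\end{corollary}

For $N$ states and a common discount factor, \eqref{eq:lp} is a finite linear program in $4N$ variables, although the horizon and the leader's memory are unbounded.

\section{The Continuous-Time Stackelberg Stopping Game}\label{sec:continuous}

\subsection{Implementable Outcomes}\label{sec:feller}
Let $X$ be a conservative Feller process with c\`adl\`ag paths on a locally compact separable metric space. Let $r>0$, and let $f,G$ be bounded and continuous. We keep the definitions of Section~\ref{sec:discrete}, with $e^{-rt}$ in place of $\delta^t$ and integrals in place of sums. Filtrations satisfy the usual conditions, and $W$ is right-continuous. For bounded Borel $\varphi$, put
\[
U\varphi(x):=\E_x\int_0^\infty e^{-rt}\varphi(X_t)\,dt.
\]

When $f<G$, let $\lw$ be the value of the zero-sum Dynkin game with lower payoff $f$ and upper payoff $G$, and put $F:=\{\lw=f\}$. We use the following facts from \cite{EP,Peskir}. We have $f\le\lw\le G$, and $e^{-rt}\lw(X_t)$ is right-continuous. This process is a submartingale until $X$ enters $F$, and a supermartingale until $X$ enters $\{\lw=G\}$.

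\begin{theorem}\label{thm:feller}
Let $\alpha,\beta,\nu$ be finite measures, and suppose that $f<G$ everywhere or that $\beta=0$. The triple is implementable if and only if
\begin{enumerate}
\item[(i)] $U\varphi(x_0)=\int U\varphi\,d(\alpha+\beta)+\int\varphi\,d\nu$ for all bounded Borel $\varphi$;
\item[(ii)] $\beta(F^c)=0$, a void condition if $\beta=0$;
\item[(iii)] there is a measure $\nu_0$ with $0\le\nu_0\le\nu$ such that, for all bounded Borel $\varphi$ and $w=U\varphi$,
\begin{equation}\label{eq:feller}
\begin{split}
w(x_0)\le{}&\int(w\vee G)\,d\alpha+\int(w\vee f)\,d\beta+\int_{\{w>f\vee G\}}\varphi^+\,d\nu\\
&+\int\big(\varphi^+\one_{\{f<w\le G\}}-\varphi^-\one_{\{w>G\}}\big)\,d\nu_0.
\end{split}
\end{equation}
\end{enumerate}
If in addition $f\le G$ and $G$ is $r$-excessive, the last two integrals may be replaced by $\int_{\{w>f\}}\varphi^+d\nu$.
\end{theorem}

\subsection{Special Case and Application Example}\label{sec:bm}

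\begin{assumption}\label{asp:bm}
The state is a Brownian motion started at $x_0\in(0,1)$ and absorbed at $0$ and $1$. There is no discounting, and the leader stops at absorption at the latest. The functions $f\le G$ are continuous on $[0,1]$ and agree at $0$ and $1$, and $G$ is concave.
\end{assumption}

\begin{remark}
This is the usual normal form of a discounted problem for a regular diffusion with natural boundaries. With fundamental solutions $\psi$ and $\phi$, one takes $\psi/(\phi+\psi)$ as the state, divides the payoffs by $\phi+\psi$, and changes measure and time; see \cite{DK}. Concavity of $G$ corresponds to excessivity.
\end{remark}

Here an outcome is the undiscounted pair $(\alpha,\beta)$. Let $\hat f$ be the least concave majorant of $f$, and put $F:=\{\hat f=f\}$. Define $E_s:=(s,1]$ for $s>x_0$, $E_s:=[0,s)$ for $s<x_0$, and $E_{x_0}:=[0,1]$.

\begin{definition}
Let $\alpha$ be a probability on $[0,1]$ with mean $x_0$. Write $\alpha=\alpha_-+\alpha_+$, where the parts are carried by $[0,y^*]$ and $[y^*,1]$ for some $y^*$, and let $m_\pm$ be their barycenters. The associated \emph{two-stage drawdown rule} first waits until $X$ hits $m_-$ or $m_+$. This stage is omitted if one part vanishes. From $m_+$, the rule stops as soon as $\max_{u\le t}X_u\ge\Psi(X_t)$. Here $\Psi(y)$ is the barycenter of $\alpha_+$ on $[y,1]$, and $\Psi(y):=y$ if this set is null. From $m_-$, it uses the mirror image of this rule for $\alpha_-$.
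\end{definition}

The second stage is the Az\'ema--Yor embedding \cite{AY,Obloj}, so the stopped state has law $\alpha$.

\begin{theorem}\label{thm:bm}
Let Assumption~\ref{asp:bm} hold. A pair $(\alpha,\beta)$ is implementable if and only if $\alpha+\beta$ is a probability with mean $x_0$, $\beta$ is carried by $F\cap(0,1)$, and
\begin{equation}\label{eq:tangent}
\int_{E_s}(\ell-G)^+\,d\alpha+\int_{E_s}(\ell-f)\,d\beta\le\int(G-\ell)^+\,d\alpha
\end{equation}
for every $s\in[0,1]$ and every affine $\ell\ge\hat f$ with $\ell(s)=\hat f(s)$. If $(\alpha,0)$ is implementable, then a two-stage drawdown rule implements it.
\end{theorem}

Given $\alpha$, this rule depends on the follower's payoffs only through the quantile at which $\alpha$ is split.

\begin{corollary}\label{cor:bm}
Let Assumption~\ref{asp:bm} hold. Suppose the leader receives $V_S(X_\sigma)$ if she stops and $g_1(X_\sigma)$ if the follower does, where $g_1\le V_S$ are continuous. Then her expected payoff is maximized, over all commitments and best responses, by a two-stage drawdown rule to which the follower responds by waiting.
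\end{corollary}

\subsubsection*{Application to a project with an impatient developer}
Let $0<\varepsilon<1/2$ and $x_0\in[\varepsilon,1-\varepsilon]$, and take $G(x)=x(1-x)$ and $f=(G-\varepsilon^2)^+$. If only the leader stops, then $W_t=G(X_t)-\E[\sigma-t\mid\cG_t]$. The developer thus stays as long as the expected remaining duration is at most $\varepsilon^2$. By Theorem~\ref{thm:bm}, the sponsor can implement $(\alpha,0)$, for a law $\alpha$ with mean $x_0$, exactly when its variance is at most $\varepsilon^2$ and
\[
\Gamma(y):=\int\big((x-y)^+\big)^2\,\alpha(dx)\le2\varepsilon\int(x-y)^+\,\alpha(dx),\qquad y\ge x_0-\varepsilon,
\]
together with the mirror-image inequalities. So $e^{y/\varepsilon}\Gamma(y)$ is nonincreasing on this range. Since $\Gamma(x_0-\varepsilon)\le2\varepsilon^2$ and $\Gamma(1-2\varepsilon)\ge4\varepsilon^2\alpha(\{1\})$, the probability of completing the project satisfies
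\[
\alpha(\{1\})\le\tfrac12e^{-(1-\varepsilon-x_0)/\varepsilon}.
\]
Equality holds if she terminates when $X$ falls $\varepsilon$ below $M_t:=(1-\varepsilon)\wedge\max_{u\le t}X_u$. This rule is acceptable, because its expected remaining duration is $\varepsilon^2-(X_t-M_t)^2$. The constraint is a BMO bound, and the estimate is a stopping version of the sharp weak John--Nirenberg inequality; compare \cite{VV}.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proofs in Section~\ref{sec:discrete}}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Fix a commitment $\tau$. Consider the process equal to $\delta^s\lw(X_s)$ for $s<\tau$ and to $\delta^\tau G(X_\tau)$ afterwards. Off $F$ we have $\lw=P(G\wedge\lw)$, so from any time $t<\tau$ this process is a submartingale until the first visit to $F$. By stopping at that visit, the follower secures $\lw(X_t)$. Hence a best response does not stop outside $F$ before $\tau$, and it satisfies $W_t\ge\lw(X_t)\ge f(X_t)$ on $\{t<\sigma\}$. The function $G\vee\uw$ dominates $f$, $G$ and $P(G\vee\uw)$. Therefore every plan satisfies $W_t\le P(G\vee\uw)(X_t)\le\uw(X_t)$ on $\{t<\sigma\}$.

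Conversely, take an acceptable plan with $\beta(F^c)=0$. On $L$, set $\tau=\sigma$ and $\rho=\infty$. On $L^c$, set $\rho=\sigma$ and use the threat
\[
\tau=\inf\{s>\sigma:G(X_s)\le\lw(X_s)\}.
\]
Under the threat, the process above is a supermartingale after $\sigma$, so the follower is held to $\lw(X_\sigma)=f(X_\sigma)$. Any response $\rho'$ thus yields at most $\E[\delta^{\rho'\wedge\sigma}W_{\rho'\wedge\sigma}]=\E W_0$, which is the payoff of $\rho$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
The Markov property gives (i), and Lemma~\ref{lem:plan} gives (ii). Choose $\cG_t$-measurable events $C_t$ such that
\begin{equation}\label{eq:Ct}
\{W_t<G(X_t)\}\subset C_t\subset\{W_t\le G(X_t)\}\quad\text{on }\{t<\sigma\},
\end{equation}
and let $\nu_0:=\E\sum_{t<\sigma}\delta^t\one_{C_t\cap\{X_t\in\cdot\}}$. Fix $w=w^{S,R}$ and put $D_t:=(w(X_t)-W_t)^+$. On $\{t<\sigma\}$, Jensen's inequality and $W_t\ge f(X_t)$ give
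\[
\delta\,\E[D_{t+1}\mid\cG_t]\ge(Pw(X_t)-W_t)^+=(Tw(X_t)-W_t)^+.
\]
If $X_t\notin S$, the right side is at least $D_t$, since $w\le Tw$ off $S$. If $X_t\in S$, then $D_t=(G(X_t)-W_t)\one_{C_t}$. In all cases,
\[
D_t\le\delta\,\E[D_{t+1}\mid\cG_t]+\one_{C_t\cap\{X_t\in S\}}(G-Tw)(X_t).
\]
Multiplying by $\delta^t$ and summing over $t<\sigma$, we get
\[
w(x_0)-\E[\delta^\sigma Z]\le\E D_0\le\E\big[\delta^\sigma(w(X_\sigma)-Z)^+\big]+\int_S(G-Tw)\,d\nu_0.
\]
This is \eqref{eq:main}. If $G\notin(\lw,\uw)$ everywhere, the bounds in Lemma~\ref{lem:plan} show that $C_t=\{G(X_t)\ge\uw(X_t)\}$ satisfies \eqref{eq:Ct}.
\end{proof}

The next lemma allows a general initial measure and an error term, both of which are needed in continuous time.

\begin{lemma}\label{lem:key}
Let $a,b$ be bounded and Borel. There is a bounded Borel function $u$ on $\X\times[0,1]$ such that
\begin{equation}\label{eq:dual}
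\begin{split}
u(x,\lambda)&=\max\{a(x)+\lambda G(x),\ b(x)+\lambda f(x),\ c(x,\lambda)\},\\
c(x,\lambda)&:=\min_{\lambda\le\lambda'\le1}\{Pu(x,\lambda')-(\lambda'-\lambda)f(x)\},
\end{split}
\end{equation}
where $P$ acts on the first variable, and which has the following property. Let $\varepsilon\ge0$, and let $m,\alpha,\beta$ and $\nu_0\le\nu$ be finite measures with $\alpha+\beta+\nu=m+\nu P$. Suppose \eqref{eq:main} holds for all $S,R$ with $\int w\,dm-\varepsilon$ on the left. Then
\begin{equation}\label{eq:key}
\int a\,d\alpha+\int b\,d\beta\le\int u(x,0)\,m(dx)+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $K:=\|f\|_\infty\vee\|G\|_\infty$. Consider the bounded Borel functions $u$ that are convex and $K$-Lipschitz in $\lambda$. Write $u_\lambda:=u(\cdot,\lambda)$, and let $w_\lambda$ be the right derivative at $\lambda<1$. For a convex function $k$, the function $\lambda\mapsto\min_{[\lambda,1]}k$ has right derivative $(k')^+$. Applied to $k(\lambda)=Pu_\lambda(x)-\lambda f(x)$, this shows that $c$ is convex in $\lambda$, with right derivative $Tw_\lambda$. Hence the right side of \eqref{eq:dual} maps our class into itself. It is a $\delta$-contraction in the supremum norm, and we let $u$ be its fixed point.

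\emph{Step 1: each $w_\lambda$ solves \eqref{eq:test}.} Define
\[
S_\lambda:=\{u_\lambda=a+\lambda G,\ w_\lambda=G\},\qquad R_\lambda:=\{w_\lambda=f\}\setminus S_\lambda.
\]
The right derivative of a finite maximum is that of a term attaining it. So $w_\lambda=Tw_\lambda$ off $S_\lambda\cup R_\lambda$, and $w_\lambda=w^{S_\lambda,R_\lambda}$. All these objects are jointly Borel in $(x,\lambda)$.

\emph{Step 2: the terminal terms.} Fix $x$, and let $\lambda^*$ minimize $u_\lambda-\lambda G$ over $[0,1]$. Then $w_\lambda\le G$ before $\lambda^*$ and $w_\lambda\ge G$ after it, so
\begin{equation}\label{eq:term}
\int_0^1(w_\lambda\vee G)\,d\lambda=\lambda^*G+u_1-u_{\lambda^*}\le u_1-a.
\end{equation}
In the same way, $\int_0^1(w_\lambda\vee f)\,d\lambda\le u_1-b$.

\emph{Step 3: the running term.} We claim that at every $x$,
\begin{equation}\label{eq:run}
\int_0^1\one_{S_\lambda}(G-Tw_\lambda)\,d\lambda\le u_1-Pu_1.
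\end{equation}
Put $q(\lambda):=u(x,\lambda)-c(x,\lambda)\ge0$. Its right derivative is $w_\lambda-Tw_\lambda$, and $q(1)=u_1-Pu_1$. By convexity, $\{\lambda:u_\lambda=a+\lambda G\}$ is empty or an interval $[\lambda_1,\lambda_2]$. Up to an endpoint, it equals $\{\lambda:x\in S_\lambda\}$. If it has length zero, or if $G(x)\le f(x)$, the left side of \eqref{eq:run} is nonpositive and the claim holds. Otherwise $w_\lambda\ge G>f$ for $\lambda>\lambda_2$. For such $\lambda$ we have $x\notin S_\lambda\cup R_\lambda$, so $q$ is constant on $[\lambda_2,1]$. The left side of \eqref{eq:run} is then $q(\lambda_2)-q(\lambda_1)\le q(1)$.

\emph{Step 4: integration.} Apply the assumed inequality to $(S_\lambda,R_\lambda)$ and integrate over $\lambda$. Using Steps 2 and 3, $u_1\ge Pu_1$ and $\nu_0\le\nu$, we obtain
\[
\int(u_1-u_0)\,dm-\varepsilon\le\int(u_1-a)\,d\alpha+\int(u_1-b)\,d\beta+\int(u_1-Pu_1)\,d\nu.
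\]
The terms in $u_1$ cancel by the balance equation, which leaves \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:sep}
Consider a convex cone of continuous affine functions on a compact convex set $\cK$. If each has a nonnegative maximum, then all are nonnegative at a common point.
\end{lemma}

\begin{proof}
By compactness it suffices to treat finitely many functions. If their joint image missed the nonnegative orthant, separation would give a nonnegative combination of them that is negative on $\cK$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let $\cK$ be the set of pairs $(A,B)$ of nonnegative processes adapted to $X$ with $\sum_t(A_t+B_t)\le1$. It is convex and weakly compact in the Hilbert space with squared norm $\sum_t\delta^t\E[A_t^2+B_t^2]$. Using an independent uniform coin at each date, every element defines a plan. Given the path, the leader ends this plan at $t$ with probability $A_t$, and the follower with probability $B_t$. On $\{t<\sigma\}$, the value $W_t$ depends only on $X_0,\dots,X_t$.

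Let $a,b$ be bounded and Borel. Let $\kappa\ge0$ be bounded, adapted to $X$, and zero after some fixed date. Define
\[
\cL:=\E\Big[\delta^\sigma\big(a(X_\sigma)\one_L+b(X_\sigma)\one_{L^c}\big)+\sum_{t<\sigma}\kappa_t\big(\delta^\sigma Z-\delta^tf(X_t)\big)\Big].
\]
This is a continuous affine function on $\cK$. We claim that
\begin{equation}\label{eq:claim}
\max_{\cK}\cL\ge\int a\,d\alpha+\int b\,d\beta.
\end{equation}
After scaling $(a,b,\kappa)$, we may assume that $\Lambda_t:=\sum_{s<t}\kappa_s\le1$. Take $u$ from Lemma~\ref{lem:key}. Let $\sigma$ be the first time at which $u(X_t,\Lambda_t)$ equals one of the two affine terms in \eqref{eq:dual}, and let $L$ be the event that it equals the first. For $t<\sigma$,
\[
u(X_t,\Lambda_t)=c(X_t,\Lambda_t)\le Pu(X_t,\Lambda_{t+1})-\kappa_tf(X_t),
\]
and $\Lambda_{t+1}$ is known at time $t$. Therefore
\begin{equation}\label{eq:submart}
\delta^tu(X_t,\Lambda_t)-\sum_{s<t}\delta^s\kappa_sf(X_s)
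\end{equation}
is a bounded submartingale up to $\sigma$. Its expected terminal value is $\cL$, so this plan has $\cL\ge u(x_0,0)$. Now \eqref{eq:key} with $\varepsilon=0$ gives \eqref{eq:claim}.

By Lemma~\ref{lem:sep}, a single plan satisfies $\cL\ge\int a\,d\alpha+\int b\,d\beta$ for all $(a,b,\kappa)$. Taking $\kappa=0$ shows that its terminal measures are $\alpha$ and $\beta$. Its occupation measure is then $\nu$, since (i) determines $\nu$. Taking $a=b=0$ shows that it is acceptable, and Lemma~\ref{lem:plan} applies. If $\beta=0$, never stopping is a best response, and it remains one when the coins are hidden.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
The acceptable plans with $\beta(F^c)=0$ form a closed subset of $\cK$, and so do those that also satisfy $\nu(\{\uw=f\})=0$. Both sets contain the plan in which the leader stops at once. Her payoff is continuous on $\cK$ for every $\delta_1<1$. So the maxima are attained, and Theorem~\ref{thm:main} gives the first statement.

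On $\{\uw=f\}$, stopping is optimal for the follower against any commitment. The earliest response therefore satisfies the additional constraint. Conversely, implement an outcome satisfying it as in Lemma~\ref{lem:plan}. Let $N\ge1$ be an independent geometric time with parameter $\varepsilon$, revealed when it occurs. If $N\le\sigma$, the leader abandons the plan and stops at the first $t\ge N$ with $G(X_t)\ge\uw(X_t)$. This gives the follower the value $(G\vee\uw)(X_N)\ge W_N$.

For $t<\sigma\wedge N$ we have $P(G\vee\uw)(X_t)=\uw(X_t)>f(X_t)$. Waiting is thus worth at least $(1-\varepsilon)W_t+\varepsilon\uw(X_t)>f(X_t)$. On $L^c\cap\{\sigma<N\}$, the threat makes stopping at $\sigma$ optimal. Hence the earliest response follows the plan before $N$. The leader's payoff changes by at most a constant times $\E\delta_1^N$, which tends to zero with $\varepsilon$.
\end{proof}

\subsection{Proof in Section~\ref{sec:feller}}

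\begin{proof}[Proof of Theorem~\ref{thm:feller}]
\emph{Step 1: reduction to plans.} A best response generates an acceptable plan, since the follower could stop at any fixed time. By right-continuity, acceptability holds simultaneously for all $t<\sigma$. If $\beta=0$, it makes waiting a best response. If $f<G$, the proof of Lemma~\ref{lem:plan} applies with the quoted properties of $\lw$. The threat is now the entrance time of $\{\lw=G\}$ after $\sigma$. It is strictly later than $\sigma$ when $X_\sigma\in F$, because $f<G$ and $\lw(X)$ is right-continuous. It remains to show that (i) and (iii) characterize the outcomes of acceptable plans.

\emph{Step 2: necessity.} Condition (i) is Dynkin's formula. Define
\[
\nu_0:=\E\int_0^\sigma e^{-rt}\one_{\{X_t\in\cdot,\ W_t\le G(X_t)\}}\,dt.
\]
Let $w=U\varphi$, and let $Y_t:=e^{-rt}(w(X_t)-W_t)$, stopped at $\sigma$. Then $Y_t+\int_0^{t\wedge\sigma}e^{-rs}\varphi(X_s)ds$ is a bounded martingale. The Meyer--Tanaka formula gives
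\[
\E Y_0\le\E Y_0^+\le\E Y_\sigma^++\E\int_0^\sigma e^{-rt}\varphi(X_t)\one_{\{w(X_t)>W_t\}}\,dt.
\]
Where $f\le W\le G$, we have $\varphi\one_{\{w>W\}}\le\varphi^+\one_{\{w>f\}}-\varphi^-\one_{\{w>G\}}$. Where $W>G$, we have $\varphi\one_{\{w>W\}}\le\varphi^+\one_{\{w>f\vee G\}}$. Adding $\E W_0=\E[e^{-r\sigma}Z]$ to both sides yields \eqref{eq:feller}. It also yields the simplified inequality, which is weaker.

\emph{Step 3: passage to a chain.} Assume (i) and (iii). Let $0=t_0<t_1<\cdots$ be the times of an independent Poisson process of rate $n$, and put $P_nv(x):=\E_x[e^{-rt_1}v(X_{t_1})]$. This is a Markov kernel multiplied by $n/(n+r)$. By the resolvent equation,
\[
w:=P_nv=U\varphi,\qquad\text{with }\varphi:=n(v-P_nv).
\]
So (i) gives the balance equation $\alpha P_n+\beta P_n+n\nu=\epsilon_{x_0}P_n+n\nu P_n$.

Let $v$ solve \eqref{eq:test} for the kernel $P_n$, and insert this pair $(w,\varphi)$ into \eqref{eq:feller}. Off $S$ we have $v\le f\vee w$. Thus $\varphi^+\one_{\{w>f\}}=0$ there, and the last two integrands are nonpositive. On $S$ we have $\varphi=n(G-w)$, so the $\nu$-integrand vanishes. The $\nu_0$-integrand is at most $n(G-f\vee w)$ on $S\cap\{f\le G\}$, and is nonpositive on $S\cap\{G<f\}$. Moreover, $w\vee G\le P_n(v\vee G)+|G-P_nG|$, and likewise for $f$.

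Hence Lemma~\ref{lem:key} applies to $P_n$ and the measures $\epsilon_{x_0}P_n$, $\alpha P_n$, $\beta P_n$ and $n\one_{\{f\le G\}}\nu_0\le n\nu$, with error
\[
\varepsilon_n:=\int|G-P_nG|\,d\alpha+\int|f-P_nf|\,d\beta\longrightarrow0.
\]
For bounded continuous $a,b$, the corresponding solutions $u^n$ of \eqref{eq:dual} therefore satisfy
\begin{equation}\label{eq:liminf}
\int a\,d\alpha+\int b\,d\beta\le\liminf_{n\to\infty}P_nu^n(x_0,0).
\end{equation}
If $f\le G$ and $G$ is $r$-excessive, then $v\le G$ and $w\le G$. For these test functions, the simplified inequality is \eqref{eq:feller} with $\nu_0=\nu$, so it too implies \eqref{eq:liminf}.

\emph{Step 4: compactness.} Let $\cK$ now consist of the pairs $(A,B)$ of nonnegative, nondecreasing, right-continuous processes adapted to the augmented filtration of $X$, with $A+B\le1$ and $A_{0-}=B_{0-}=0$. It is a bounded, closed and convex subset of $L^2(\bP\otimes e^{-rt}dt)^2$, hence weakly compact (cf.~\cite{TV}). Each element defines a plan with $\bP(\sigma\le t,L\mid X)=A_t$ and $\bP(\sigma\le t,L^c\mid X)=B_t$. Its filtration reveals $X$, and reveals $(\sigma,L)$ at time $\sigma$.

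Let $a,b$ be bounded and continuous. Let $\kappa\ge0$ be bounded, progressive for $X$, and zero after some fixed time. Put $\Lambda_t:=\int_0^t\kappa_sds$ and
\[
\cL:=\E\int_{[0,\infty)}e^{-rt}\Big[(a+\Lambda_tG)(X_t)\,dA_t+(b+\Lambda_tf)(X_t)\,dB_t-\kappa_tf(X_t)(1-A_t-B_t)\,dt\Big].
\]
To see that $\cL$ is weakly continuous, consider $\E\int H_te^{-rt}g(X_t)\,dA_t$, where $H=1$ or $H=\Lambda$. If $g=U\varphi$, optional projection and integration by parts turn this into
\[
-\E\int_0^\infty A_t\,\frac{d}{dt}\Big(H_t\int_t^\infty e^{-rs}\varphi(X_s)\,ds\Big)dt,
\]
which is weakly continuous. If $g$ is bounded and continuous, then $P_ng$ has this form, and $P_ng\to g$ locally uniformly by the Feller property. Paths are relatively compact on bounded time intervals, so $\E\sup_te^{-rt}|P_ng-g|(X_t)\to0$. The functional for $g$ is thus a uniform limit of continuous ones.

\emph{Step 5: sufficiency.} We prove \eqref{eq:claim} for this $\cL$, assuming by scaling that $\Lambda\le1$. Let $J$ be the first $j\ge1$ at which $u^n(X_{t_j},\Lambda_{t_{j-1}})$ equals an affine term in \eqref{eq:dual}. Stop at $\sigma=t_J$, and define $L$ as before. Averaging over the Poisson process gives an element of $\cK$. As for \eqref{eq:submart},
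\[
M_j:=e^{-rt_j}u^n(X_{t_j},\Lambda_{t_{j-1}})-\sum_{1\le i<j}e^{-rt_i}f(X_{t_i})(\Lambda_{t_i}-\Lambda_{t_{i-1}})
\]
is a bounded submartingale up to $J$. Hence $\E M_J\ge\E M_1=P_nu^n(x_0,0)$. Let $\bar t$ denote the first Poisson time after $t$. With $K=\|f\|_\infty\vee\|G\|_\infty$,
\[
|\cL-\E M_J|\le2K\,\E\sup_j(\Lambda_{t_j}-\Lambda_{t_{j-1}})+\E\int_0^\infty\big|e^{-r\bar t}f(X_{\bar t})-e^{-rt}f(X_t)\big|\kappa_t\,dt.
\]
The right side tends to zero, because $\Lambda$ is Lipschitz and eventually constant and $f(X)$ is right-continuous. Together with \eqref{eq:liminf}, this proves \eqref{eq:claim}.

Lemma~\ref{lem:sep} now gives a plan with terminal measures $\alpha,\beta$ and, by (i), occupation measure $\nu$. For almost every $t$, this plan satisfies
\[
\E\big[(e^{-r\sigma}Z-e^{-rt}f(X_t))\one_{\{t<\sigma\}}\mid X_s,\ s\le t\big]\ge0.
\]
Before $\sigma$, the filtration reveals only $X$ and the fact that the plan has not ended. So $W_t\ge f(X_t)$ on $\{t<\sigma\}$ for almost every $t$, and for all $t$ by right-continuity.
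\end{proof}

\subsection{Proofs in Section~\ref{sec:bm}}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
\emph{Step 1: necessity.} By waiting until absorption, the leader holds the follower to $\hat f$. He secures $\hat f$ by stopping at the first visit to $F$, since $\hat f(X)$ is a martingale until then and $G\ge\hat f$. As in Lemma~\ref{lem:plan}, a pair is therefore implementable exactly when $\beta$ is carried by $F\cap(0,1)$ and the pair is the outcome of a plan with
\begin{equation}\label{eq:above}
W_t\ge\hat f(X_t),\qquad t\le\sigma.
\end{equation}
For such a plan, $\alpha+\beta$ is a probability with mean $x_0$. Let $H$ be the hitting time of $s$. Optional sampling gives
\[
\E[Z-\ell(X_\sigma);\,H\le\sigma]=\E[W_H-\hat f(s);\,H\le\sigma]\ge0.
\]
The event $\{H\le\sigma\}$ contains $\{X_\sigma\in E_s\}$, and $f\le\ell$. This implies \eqref{eq:tangent}.

\emph{Step 2: ordering the terminal points.} Assume the stated conditions. Lift $\alpha$ to the graph of $G$ and $\beta$ to the graph of $\hat f$, keeping track of who stops. Call the sum $\eta$; it is the desired law of $(X_\sigma,Z)$. For $p\in\mathbb R$ and a point $z=(x,y)$ on either graph, put
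\[
\ell_p(x):=\max_{s\in[0,1]}\{\hat f(s)+p(x-s)\},\qquad d_p(z):=y-\ell_p(x).
\]
Thus $\ell_p$ is the supporting line of slope $p$, and $p\mapsto d_p(z)$ is concave and $1$-Lipschitz. Define $\pi(z):=\inf\{p:d_p(z)\ge0\}$ if $x<1$, and $\pi(z):=-\infty$ if $x=1$. For $x<1$ we have $\pi(z)>-\infty$, and $d_{\pi(z)}(z)=0$ whenever $\pi(z)$ is finite.

If $\ell_p$ touches $\hat f$ at $s$, then
\begin{equation}\label{eq:level}
\{\pi\le p\}=\{d_p\ge0\}\cup\{x>s\}.
\end{equation}
Indeed, a point $x\in(s,1)$ has a supporting line of slope at most $p$, while $\ell_p\le\ell_q$ on $[0,s]$ for all $q\le p$. Since $G$ is concave, \eqref{eq:level} shows that $\pi(x,G(x))$ is nonincreasing in $x$.

Fix a supporting slope $p_0$ at $x_0$. For $p\le p_0$, the line $\ell_p$ has a contact point $s\ge x_0$. Hence \eqref{eq:tangent} and \eqref{eq:level} give
\begin{equation}\label{eq:pos}
\int d_{p_0}\,d\eta\ge0,\qquad\int_{\{\pi\le p\}}d_p\,d\eta\ge0\quad\text{for }p\le p_0.
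\end{equation}

\emph{Step 3: the split.} Let $[y_0,y_1]:=\{G\ge\ell_{p_0}\}$. For an upper quantile part $\alpha_+$ of $\alpha$, let $\eta_+$ be the lift of $\alpha_+$ and $\beta|_{(x_0,1]}$, and put $\eta_-:=\eta-\eta_+$. The integral $\int d_{p_0}d\eta_+$ is nonnegative for $\alpha_+=\alpha|_{[y_0,1]}$, by \eqref{eq:pos}. It is nonpositive for $\alpha_+=\alpha|_{(y_1,1]}$. Dividing an atom if necessary, we can make it vanish by splitting $\alpha$ at some $y^*\in[y_0,y_1]$. Then $\int d_{p_0}d\eta_\pm\ge0$, and $\eta_+$ is carried by $\{\pi\le p_0\}$. We claim that
\begin{equation}\label{eq:Phi}
\Phi(p):=\int_{\{\pi\le p\}}d_p\,d\eta_+=\int d_{p\vee\pi(z)}(z)\,\eta_+(dz)\ge0,\qquad p\le p_0.
\end{equation}

If $y^*=1$, then $\hat f$ is affine on $[x_0,1]$ and $\Phi=0$. Otherwise $p^*:=\pi(y^*,G(y^*))$ is finite and at most $p_0$. For $p<p^*$, the measure $\eta_-$ contributes nothing to the second integral in \eqref{eq:pos}. Indeed, its $\alpha$-points have $\pi\ge p^*$, and its $\beta$-points with $\pi\le p$ have $d_p=0$ by \eqref{eq:level}. So $\Phi\ge0$ for $p<p^*$, and at $p^*$ by continuity.

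On $[p^*,p_0]$, the last integrand in \eqref{eq:Phi} is concave in $p$. For an $\alpha$-point of $\eta_+$, it equals $d_p(z)$. For a $\beta$-point, concavity holds because $\pi(z)$ maximizes $p\mapsto d_p(z)$. As $\Phi(p^*)\ge0$ and $\Phi(p_0)\ge0$, the claim follows. The mirror-image statement holds for $\eta_-$.

We use the following device to realize a sum of two planar measures, starting from the first coordinate of its barycenter. Run $X$ until it hits the first coordinate of the barycenter of one of the parts, tossing a suitably weighted coin if these coordinates coincide. Then realize that part. Each part is selected with probability proportional to its mass. Until the selection, $(X,W)$ stays on the segment between the two barycenters. Applied to $\eta_-+\eta_+$, the device keeps $(X,W)$ in $\{d_{p_0}\ge0\}$, so \eqref{eq:above} holds during this first stage. By symmetry, it remains to realize $\eta_+$.

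\emph{Step 4: the case $\beta=0$.} The first stage needs no coin, since $m_-=m_+$ forces $\alpha=\epsilon_{x_0}$. Use the Az\'ema--Yor rule for $\alpha_+$. It stops when $X$ falls to a nondecreasing function of its running maximum \cite{AY,Obloj}. Consider a time $t<\sigma$ at which this threshold is $y\in[y^*,1)$. Either $X$ stops at $y$, or it first exceeds its current maximum. In the latter case the conditional law of $X_\sigma$ is proportional to $\alpha_+|_{(y,1]}$ plus a part of the atom at $y$.

Put $p:=\pi(y,G(y))\le p_0$. Every point of the graph of $G$ with $x\le y$ and $\pi\le p$ has $\pi=p$, hence $d_p=0$. So $\E[d_p(X_\sigma,Z)\mid\cG_t]$ is a nonnegative multiple of $\Phi(p)$. By \eqref{eq:Phi}, $W_t\ge\ell_p(X_t)\ge\hat f(X_t)$, as required.

\emph{Step 5: general $\beta$.} Fix $n$, and put $p_j:=p_0-j/n$. At stage $j\ge0$, use the device to separate $\eta_+|_{\{\pi\le p_j\}}$ into its restrictions to $\{p_{j+1}<\pi\le p_j\}$ and $\{\pi\le p_{j+1}\}$. If the first is selected, realize it by any Skorokhod embedding within $[0,1]$, with a coin deciding who stops. Otherwise go to stage $j+1$. If all stages are passed, the barycenters converge to $(1,G(1))$ and the plan ends at absorption.

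The first restriction is carried by the half-plane $\{d_{p_j}\ge-1/n\}$, by the Lipschitz property. The barycenter of the second lies in the same half-plane, by \eqref{eq:Phi}. Treating $\eta_-$ likewise, we obtain a plan $(\sigma_n,L_n)$ with outcome exactly $(\alpha,\beta)$ and with $W_t\ge\hat f(X_t)-1/n$.

Since $\sigma_n$ is at most the absorption time, a subsequence of $(X,\sigma_n,\one_{L_n})$ converges in law. The limit is again a randomized plan \cite{BC}, with the filtration described in Step 4 of the previous proof, and it has the same outcome. Let $t$ not be an atom of the limit $\sigma$, and let $\chi\ge0$ be a bounded continuous function of the path up to $t$. Passing to the limit gives $\E[\chi\one_{\{t<\sigma\}}(Z-\hat f(X_t))]\ge0$. By right-continuity, \eqref{eq:above} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bm}]
Replacing the follower's stops by stops of the leader lowers neither $Z$ nor her payoff, and so preserves \eqref{eq:above}. We may therefore take $\beta=0$. The integrands in \eqref{eq:tangent}, including the indicator of $E_s$, are then continuous, because $(\ell-G)^+$ vanishes at $s$. Hence the implementable laws $\alpha$ form a weakly compact set, on which $\int V_S\,d\alpha$ attains its maximum. Theorem~\ref{thm:bm} implements a maximizer by a two-stage drawdown rule.
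\end{proof}

\end{document}
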